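\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\HK}{\operatorname{HK}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\mTSP}{\textsf{Metric-TSP}}

\title{Approximating Metric TSP within $3/2+\eps$ in\\ Nearly Linear Work and Polylogarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
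\maketitle

\begin{abstract}
We give a work-efficient parallel version of the Christofides--Serdyukov algorithm for \mTSP. On an edge-weighted graph with $m$ edges, it finds with high probability a tour that costs at most $3/2+\eps$ times the Held--Karp bound, in $2^{O(1/\eps)}\tilde O(m)$ work and $2^{O(1/\eps)}\tilde O(1)$ depth.\footnote{Throughout, $\tilde O(\cdot)$ suppresses a fixed power of $\log m$.} In particular, the ratio $3/2+o(1)$ is attainable in nearly linear work and polylogarithmic depth. Koh, Weinstein and Yingchareonthawornchai showed that the Held--Karp \emph{bound} can be approximated with these resources. For computing a \emph{tour} with them, the best ratio known was $2$.

The main ingredient is a parallel algorithm for $T$-joins. In any graph $H$ it finds a $T$-join of cost at most $(1+\eps)\mathrm{OPT}+\gamma\,c(H)$, with overhead polynomial in $1/\gamma$. It rests on a \emph{compression lemma}: as far as joins are concerned, a subgraph with few boundary vertices can be replaced by a small complete graph, and the errors of nested replacements add up to only an $\eps$ fraction of the optimum, plus a small additive term. The same algorithm gives a parallel approximation scheme for the Chinese postman problem.
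\end{abstract}

\tableofcontents

\section{Introduction}

An instance of \mTSP{} is a connected undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and positive edge costs $c$. The task is to find a cheapest \emph{tour}, that is, a closed walk through all the vertices. Doubling a minimum spanning tree gives a $2$-approximation. Christofides~\cite{Chr76} and Serdyukov~\cite{Ser78} obtained the ratio $3/2$ by adding to the tree a cheapest set of edges that makes all degrees even. This ratio stood for more than forty years, until Karlin, Klein and Oveis Gharan~\cite{KKO21} lowered it by a very small constant.

The guarantee of $3/2$ holds even against the linear program
\begin{equation}\label{lp:hk}
\HK:=\min\bigl\{c^\top x:\ x\ge 0,\ x(\delta(X))\ge 2\ \text{ for all }\emptyset\subsetneq X\subsetneq V\bigr\},
\end{equation}
as shown by Wolsey~\cite{Wol80} and by Shmoys and Williamson~\cite{SW90}. The value of~\eqref{lp:hk} is the \emph{Held--Karp bound} of the instance~\cite{GB93}.

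\paragraph{Computing the Bound.}
Chekuri and Quanrud~\cite{CQ17} approximate $\HK$ within $1+\eps$ in $\tilde O(m/\eps^2)$ time, by a sequential algorithm. Koh, Weinstein and Yingchareonthawornchai~\cite{KWY24} do so in nearly linear work and polylogarithmic depth. Their algorithm therefore estimates the \emph{length} of an optimal tour within $3/2+\eps$. It does not produce a tour of that length.

\paragraph{Computing a Tour.}
The obstacle is the parity correction, which is a minimum-cost $T$-join problem. Chekuri and Quanrud~\cite{CQ18} solve it on a sparse subgraph sampled from a solution of~\eqref{lp:hk}, and obtain a $(3/2+\eps)$-approximate tour in $\tilde O(m/\eps^2+n^{1.5}/\eps^3)$ sequential time. Polylogarithmic depth is possible by rounding the costs and using algebraic matching algorithms~\cite{MVV87}, but then the work is a large polynomial. To our knowledge, no ratio below $2$ was known in nearly linear work and polylogarithmic depth. We show that these resources suffice for the ratio of Christofides and Serdyukov, up to an arbitrarily small loss.

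\begin{theorem}[Main]\label{thm:tsp}
Let $G$ be a connected graph with $m$ edges and positive edge costs, and let $0<\eps<1/2$. There is a randomized parallel algorithm that with high probability returns a tour of cost at most $(3/2+\eps)\HK$. It uses $2^{O(1/\eps)}\tilde O(m)$ work and $2^{O(1/\eps)}\tilde O(1)$ depth.
\end{theorem}

The power of $\log m$ does not depend on $\eps$. Taking $\eps=\Theta(1/\log\log m)$ thus gives a $(3/2+o(1))$-approximation in $\tilde O(m)$ work and $\tilde O(1)$ depth.

Theorem~\ref{thm:tsp} follows from the solver of~\cite{KWY24} and the next result. We write $\tau_H(T)$ for the minimum cost of a $T$-join in a graph $H$, and $c(H)$ for the total cost of its edges.

\begin{theorem}\label{thm:join}
Let $H$ be a connected graph with $m$ edges and nonnegative edge costs, let $T$ be a set of vertices of even size, and let $0<\eps,\gamma<1$. There is a randomized parallel algorithm that with high probability returns a $T$-join of cost at most
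\[(1+\eps)\,\tau_H(T)+\gamma\,c(H).\]
It uses $m\cdot 2^{O(1/\eps)}\poly(\log m,1/\gamma)$ work and $2^{O(1/\eps)}\poly(\log m,1/\gamma)$ depth.
\end{theorem}

A cheapest closed walk through all the \emph{edges} of $H$ costs $c(H)+\tau_H(T)$, where $T$ is the set of vertices of odd degree~\cite{EJ73}. Setting $\gamma=\eps$ therefore gives the following.

\begin{corollary}
The undirected Chinese postman problem has a randomized $(1+\eps)$-approximation in $2^{O(1/\eps)}\tilde O(m)$ work and $2^{O(1/\eps)}\tilde O(1)$ depth.
\end{corollary}

We do not know whether the dependence on $1/\eps$ in these results can be made polynomial, or whether the additive term in Theorem~\ref{thm:join} can be removed at polylogarithmic depth.

\subsection{Parity Correction by Approximate Matching}

A nearly maximum-weight matching can be found in nearly linear work and polylogarithmic depth~\cite{HS23}. This solves a version of the $T$-join problem in which a vertex may be left with the wrong parity for a price. The error is a small fraction of the sum of all prices. So the prices must be low on average, and some wrong parities remain.

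Even two wrong parities can be expensive. Take a cycle of even length $n$ with unit costs and $T=V$. A perfect matching costs $n/2$. A matching that misses two nearly opposite vertices is almost maximum, yet joining those two vertices by a shortest path costs about $n/2$ more. The right repair flips an alternating path with linearly many edges. A cycle is easy to handle directly. But the same behaviour occurs in any long and narrow subgraph, such subgraphs can take the place of the edges of an expander, and the construction can be nested. An algorithm has to handle both the narrow and the well-connected parts, at all scales.

\subsection{Our Approach}

\paragraph{A Light Subgraph.}
Following~\cite{CQ18}, we sample a subgraph $H$ from a solution of~\eqref{lp:hk}. It contains a $T$-join of cost about $\HK/2$. In~\cite{CQ18} the benefit is that $H$ has few edges. For us the benefit is that $c(H)=O(\eps^{-2}\log n)\cdot\HK$, so that the additive error in Theorem~\ref{thm:join} is affordable.

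\paragraph{Escape Edges.}
We compute a hierarchical congestion approximator of $H$, ignoring the costs, and call its sets with few boundary edges \emph{regions}. Consider a region and its maximal subregions, its \emph{children}. Any two large groups of children are joined by many edge-disjoint paths. We use this to choose \emph{anchors} in the region, so that every child is a few children away from an anchor, and wrong parities at anchors can all be repaired for a small fraction of $c(H)$. Each vertex can then be given a low price, which we represent by an artificial \emph{escape edge}. If every child had a small description, approximate matching would solve the region.

\paragraph{Compressing a Region.}
It remains to give a region a small description. Allow wrong parities inside it at a price $L$ each, and let $U$ be the set of wrong parities in a nearly optimal solution. Relative to this solution, no alternating path gains more than $O(L)$. We show that in this situation the costs of alternating paths can be added, with an error of $O(L)$ per path, however the paths overlap (Lemma~\ref{lem:super}). So the region behaves like a complete graph on $U$ and the boundary vertices, up to an error of $O(L)$ per vertex.

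\paragraph{Paying for the Compression.}
The error $L|U|$ can be as large as the optimum of the region. Trying $O(1/\eps)$ values of $L$ reduces it to an $\eps$ fraction. This alone is not enough, because compressions are nested to a depth that grows with $m$. We therefore give nested compressions disjoint ranges of prices. The error of a compression can then be charged to cost that leaves the instance in this compression or in the next one, so each unit of cost is charged at most twice (Lemma~\ref{lem:account}).

\subsection{Related Work}

Duan and Pettie~\cite{DP14} compute a nearly maximum-weight matching in linear sequential time. The parallel algorithm of Huang and Su~\cite{HS23} builds on their work and on that of Fischer, Mitrovi\'c and Uitto~\cite{FMU22}. For \mTSP{} in other restricted models, Oh and Shin~\cite{OS26} construct $(2+\eps)$-approximate tours in a constant number of massively parallel rounds. Estimates of the tour length are studied by Alipour~\cite{Ali26} in streams, and by Azarmehr and Behnezhad~\cite{AB26} in sublinear time.

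Several of our steps have precedents. Passing to a light subgraph and then spending a small fraction of its cost is the pattern of Klein's approximation scheme for planar TSP~\cite{Kle08}. Replacing one side of a small cut by a smaller equivalent graph is common in parameterized algorithms, for example in~\cite{KT11}. Our replacement is approximate, and its size is polynomial in the size of the cut. Path lengths after negating the costs of an optimal join are a classical subject; see Seb\H{o}~\cite{Seb90}. Choosing the best of $O(1/\eps)$ scales is a form of the shifting argument~\cite{Bak94}.

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes notation and states the results that we cite. Section~\ref{sec:framework} proves the compression lemma. Section~\ref{sec:join} constructs the regions and proves Theorem~\ref{thm:join}. Section~\ref{sec:tsp} derives Theorem~\ref{thm:tsp}. A standard reduction to matching is deferred to Appendix~\ref{sec:missing}.

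\section{Preliminaries}\label{sec:prelim}

\paragraph{Model of Computation.}
We measure the work and depth of algorithms on a randomized PRAM. We use without further comment that sorting, prefix sums, connected components, minimum spanning trees, subtree sums and Euler tours take nearly linear work and polylogarithmic depth~\cite{JaJ92,AV84}.

\paragraph{Graphs and Joins.}
Graphs may have parallel edges, and all edge costs are nonnegative. We write $c$ for the cost function of every graph that occurs, and $\delta(X)$ for the set of edges with exactly one end in $X$. The symbol $\oplus$ denotes symmetric difference. A vertex set is \emph{even} if its size is even.

For an edge set $J$, let $\odd(J)$ be the set of vertices of odd degree in $J$. Then $\odd(J\oplus J')=\odd(J)\oplus\odd(J')$. We call $J$ a \emph{$T$-join} if $\odd(J)=T$. Every $T$-join is an edge-disjoint union of cycles and of $|T|/2$ simple paths that pair up $T$. For even $T$, a spanning tree contains exactly one $T$-join. It consists of the tree edges that have an odd number of vertices of $T$ on each side.

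\begin{theorem}[Edmonds and Johnson~\cite{EJ73}]\label{thm:ej}
A minimum-cost $T$-join can be found in polynomial time. If $T$ is even and $y\ge0$ satisfies $y(\delta(X))\ge1$ whenever $|X\cap T|$ is odd, then $\tau_H(T)\le c^\top y$.
\end{theorem}

\paragraph{Parallel Tools.}
Theorem~\ref{thm:join} uses the following three results.

\begin{theorem}[Approximate Matching~\cite{HS23}]\label{thm:mwm}
In an edge-weighted graph with $m$ edges, a matching of at least $1-\rho$ times the maximum weight can be found in $m\cdot\poly(\log m,1/\rho)$ work and $\poly(\log m,1/\rho)$ depth.
\end{theorem}

The weights here may be arbitrary, since one can discard the nonpositive ones and round the others to polynomially bounded integers.

\begin{theorem}[Hierarchical Congestion Approximator~\cite{AKL24}, building on~\cite{RST14}]\label{thm:cong}
Given a connected graph with vertex set $V$ and $m$ unit-capacity edges, one can compute with high probability, in $\tilde O(m)$ work and $\tilde O(1)$ depth, a laminar family $\cL$ of vertex sets with the following properties, where $h,\alpha=\tilde O(1)$.
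\begin{enumerate}[label=(\alph*)]
\item Every vertex lies in at most $h$ members of $\cL$.
\item If $g\in\mathbb R^V$ has $g(V)=0$ and $|g(Z)|\le|\delta(Z)|$ for all $Z\in\cL$, then the demand $g$ can be routed with congestion $\alpha$. In particular, $|g(X)|\le\alpha|\delta(X)|$ for all $X\subseteq V$.
\end{enumerate}
\end{theorem}

We may assume that $\cL$ contains $V$ and all singletons. We may also assume that every member induces a connected subgraph. Indeed, replacing each member by its components preserves laminarity and~(a). It preserves~(b) because both $g(Z)$ and $|\delta(Z)|$ are sums over the components of $Z$.

\begin{theorem}[Low-Stretch Spanning Tree~\cite{REGH22}]\label{thm:lsst}
Given a connected graph with $m$ edges, polynomially bounded positive integer costs $c$, and a vector $y\ge0$ on the edges, one can compute in $\tilde O(m)$ work and $\tilde O(1)$ depth a spanning tree $F$ with
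$\sum_{uv\in E}y_{uv}\dist_F(u,v)\le\sigma\,c^\top y$, where $\sigma=\tilde O(1)$.
\end{theorem}

\paragraph{Solving and Sampling the LP.}
The last two results are needed only in Section~\ref{sec:tsp}. The first is Theorem~1.1 of~\cite{KWY24}; it is stated there for the value, and the algorithm returns the vector.

\begin{theorem}[\cite{KWY24}]\label{thm:kwy}
For $0<\eps<1/2$, a feasible solution $x$ of~\eqref{lp:hk} with $c^\top x\le(1+\eps)\HK$ can be computed with high probability in $\poly(1/\eps)\tilde O(m)$ work and $\poly(1/\eps)\tilde O(1)$ depth.
\end{theorem}

\begin{theorem}[Karger~\cite{Kar99}]\label{thm:karger}
Keep each edge of an $n$-vertex graph independently, each with its own probability. If every cut has expected size at least $C\eps^{-2}\log n$, for a large enough constant $C$, then with high probability every cut has at least $1-\eps$ times its expected size.
\end{theorem}

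\section{Compression Framework}\label{sec:framework}

We first describe a class of graphs in which approximate matching finds good joins. We then show how to replace such a graph by a small one.

\subsection{Joins in Rooted Graphs}

\begin{definition}
A \emph{rooted graph} is a graph $P$ with a root $r$ and, for every vertex $v\ne r$, a designated edge $vr$, called the \emph{escape edge} of $v$. If $p_v$ denotes the cost of this edge, the \emph{load} of $P$ is $\Pi(P):=\sum_{v\ne r}p_v\deg_P(v)$.
\end{definition}

\begin{lemma}[Rooted Solver]\label{lem:solver}
Given a rooted graph $P$ with $m$ edges, an even set $T$ and an accuracy $\eta>0$, one can compute a $T$-join of cost at most $\tau_P(T)+\eta$ in $m\cdot\poly(\log m,1+\Pi(P)/\eta)$ work and $\poly(\log m,1+\Pi(P)/\eta)$ depth.
\end{lemma}

The proof, a reduction to Theorem~\ref{thm:mwm}, is in Appendix~\ref{sec:missing}. We refer to this algorithm as \textsc{Solve}.

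\subsection{Superposing Parity Changes}

Suppose that we know, for every pair of vertices, how the optimum changes when the parities of that pair are flipped. In general this does not determine the effect of flipping several pairs, because different pairs may rely on the same saving. The next lemma says that it almost does, provided no single pair saves much.

\begin{lemma}[Superposition]\label{lem:super}
Let $P$ be a connected graph and $T_0$ an even set. For distinct vertices $u,v$ put $d(uv):=\tau_P(T_0\oplus\{u,v\})-\tau_P(T_0)$. Suppose that $d(uv)\ge-\lambda$ for all pairs, where $\lambda\ge0$.
\begin{enumerate}[label=(\alph*)]
\item Every even set $D$ has a partition $M$ into pairs with $\tau_P(T_0)+d(M)\le\tau_P(T_0\oplus D)$.
\item Every set $M$ of pairs satisfies $\tau_P(T_0\oplus\odd(M))\le\tau_P(T_0)+d(M)+7\lambda|M|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be an optimal $T_0$-join. Give each edge $e$ the weight $w_e:=-c_e$ if $e\in J$, and $w_e:=c_e$ otherwise. Then $c(J\oplus F)=c(J)+w(F)$ for every edge set $F$. So the minimum weight of a $D$-join is $\tau_P(T_0\oplus D)-\tau_P(T_0)$. In particular, cycles have nonnegative weight, and $d(uv)$ is the minimum weight of a simple $u$-$v$ path. Hence every simple path has weight at least $-\lambda$.

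For (a), decompose a minimum-weight $D$-join into paths and cycles, and let $M$ pair the ends of each path.

For (b), let $M=\{u_1v_1,\dots,u_tv_t\}$, and let $W_i$ be a simple $u_i$-$v_i$ path of weight $d(u_iv_i)$. We grow a forest $\Phi$. Initially it consists of the at most $2t$ vertices $u_i,v_i$ and has no edges. In step $i=1,\dots,t$, cut $W_i$ into subpaths at the vertices that lie in $\Phi$ when the step begins. Consider these subpaths in turn, and add one to $\Phi$ if its ends lie in different components of the current forest. Call the added subpaths \emph{segments}.

The inner vertices of a segment are new to $\Phi$, because $W_i$ is simple. So $\Phi$ remains a forest, and every segment lowers its number of components by one. Thus there are fewer than $2t$ segments. After step $i$, the vertices $u_i$ and $v_i$ are connected in $\Phi$. Let $F$ be the symmetric difference of the $t$ paths that connect these pairs in the final forest. It is an $\odd(M)$-join.

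Mark the ends of all segments. There are at most $4t$ marked vertices, and each is an inner vertex of at most one segment. Cutting the segments at the marked vertices therefore gives at most $6t$ \emph{pieces}. An inner vertex of a piece has degree two in $\Phi$ and is none of the $u_i,v_i$. So $F$ is a union of pieces.

Let $k_i$ be the number of pieces of $F$ that were added in step $i$. Deleting them from $W_i$ leaves at most $k_i+1$ paths, each of weight at least $-\lambda$. So these pieces weigh at most $w(W_i)+\lambda(k_i+1)$ in total. Summing over $i$ gives $w(F)\le d(M)+\lambda(6t+t)$.
\end{proof}

\subsection{Compressing a Rooted Graph}

In the next lemma, $\partial$ should be thought of as the set of vertices through which $P$ is attached to the rest of an instance. The pair $(P,T)$ is replaced by a pair $(K,U)$ and a fixed cost $\kappa$. Property (C1) says that solutions can be lifted back, (C2) bounds the loss, and (C3) controls the main term in that loss.

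\begin{lemma}[Compression]\label{lem:compress}
There is an algorithm \textsc{Compress} that takes a rooted graph $P$, an even set $T$, a set $\partial\subseteq V(P)$, a number $\bar L>0$ and an integer $s\ge1$. It returns a number $L\in[\bar L/2^s,\bar L]$, an even set $U\subseteq V(P)$, and a complete graph $K$ on $U\cup\partial$ with positive costs. With $\kappa:=\tau_P(T\oplus U)$, they satisfy:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item $\tau_P(T\oplus U\oplus\odd(M))\le\kappa+c(M)$ for every $M\subseteq E(K)$;
\item $\kappa+\tau_K(U\oplus D)\le\tau_P(T\oplus D)+12L(|U|+|\partial|)$ for every even $D\subseteq\partial$;
\item $L|U|\le\frac2s\bigl(\tau_P(T\oplus Z)+\bar L|Z|\bigr)+2\bar L$ for every even $Z\subseteq V(P)$.
\end{enumerate}
The algorithm makes $s+1+|E(K)|$ calls to \textsc{Solve}, in two parallel batches. Each has accuracy $\bar L/2^s$, on a graph with at most $2|E(P)|$ edges and load at most $2\Pi(P)$.
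\end{lemma}

\begin{proof}
Let $r$ be the root and $\eta:=\bar L/2^s$. For $L>0$ define
\[\phi(L):=\min\bigl\{\tau_P(T\oplus Z)+L\,|Z\setminus\{r\}|:\ Z\text{ even}\bigr\}.\]
This is the minimum cost of a $T$-join after a new edge $vr$ of cost $L$ has been added for every $v\ne r$. The set $Z$ is the set of odd-degree vertices of the new edges in the join.

\paragraph{Algorithm.}
\begin{enumerate}
\item For each $L\in\{\bar L,\bar L/2,\dots,\bar L/2^{s-1}\}$, run \textsc{Solve} on this enlarged graph. This gives an even set $U_L$ with
\begin{equation}\label{eq:near}
\tau_P(T\oplus U_L)+L\,|U_L\setminus\{r\}|\le\phi(L)+\eta.
\end{equation}
Choose the $L$ that minimizes $L|U_L\setminus\{r\}|$. Put $U:=U_L$ and $T_0:=T\oplus U$.
\item Let $\tilde\tau(\cdot)$ denote the cost of the join that \textsc{Solve} finds in $P$. For distinct $u,v\in U\cup\partial$, give the edge $uv$ of $K$ the cost $\tilde\tau(T_0\oplus\{u,v\})-\tilde\tau(T_0)+22L$.
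\end{enumerate}

\paragraph{Analysis.}
Note that $2\eta\le L$. Taking $Z=U\oplus\{u,v\}$ in the definition of $\phi(L)$ and comparing with~\eqref{eq:near} gives
\[\tau_P(T_0\oplus\{u,v\})\ge\tau_P(T_0)-2L-\eta\qquad\text{for all distinct }u,v\in V(P).\]
So Lemma~\ref{lem:super} applies with $\lambda=3L$. In its notation, the cost of an edge $uv$ of $K$ lies between $d(uv)+21L$ and $d(uv)+23L$. In particular it is positive. Part~(b) of that lemma gives (C1). Part~(a), applied to $U\oplus D$, gives a $(U\oplus D)$-join of $K$ with at most $(|U|+|\partial|)/2$ edges that satisfies (C2).

For each of the $s$ candidate values $L'$, the set $U_{L'}$ is a candidate in the definition of $\phi(L'/2)$. By~\eqref{eq:near},
\[\tfrac12L'\,|U_{L'}\setminus\{r\}|\le\phi(L')-\phi(L'/2)+\eta.\]
The right-hand sides sum to at most $\phi(\bar L)+s\eta$. So the chosen value has $L|U\setminus\{r\}|\le\frac2s\phi(\bar L)+2\eta$, and hence $L|U|\le\frac2s\phi(\bar L)+2\bar L$. This gives (C3).
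\end{proof}

\section{Approximating Minimum $T$-Joins}\label{sec:join}

In this section we prove Theorem~\ref{thm:join}. Write $H=(V,E)$.

\paragraph{Normalization.}
We may assume that $H$ has no loops and $c(H)>0$. We may also assume $1/\gamma\le m$, since otherwise the exact algorithm of Theorem~\ref{thm:ej} is fast enough. Replace each vertex $v$ by a path of $\deg(v)$ copies joined by edges of cost zero, attach one of its edges to each copy, and put one copy in $T$ if $v\in T$. This changes neither $\tau_H(T)$ nor $c(H)$, and leaves $m'=O(m)$ edges. Then round each cost up to a positive multiple of $\gamma c(H)/m'$, which adds at most $\gamma c(H)$ in total. After rescaling, and at the price of a factor $4$ in $\gamma$, the graph has maximum degree at most $3$ and polynomially bounded positive integer costs.

\paragraph{Parameters.}
Let $\cL$ be given by Theorem~\ref{thm:cong}, with connected members. Let $h,\alpha,\sigma\ge1$ be the bounds in Theorems~\ref{thm:cong} and~\ref{thm:lsst}. Set
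\[\theta:=\Bigl\lceil\frac{300\sigma h}{\gamma}\Bigr\rceil^{-1},\quad B:=\Bigl\lceil\frac{\alpha}{\theta}\Bigr\rceil,\quad\Lambda:=\frac{B^3}{\theta},\quad s:=\Bigl\lceil\frac{192}{\eps}\Bigr\rceil,\quad\Gamma:=2^s,\quad b:=B\Gamma.\]
We call a quantity \emph{moderate} if it is at most $2^{O(1/\eps)}\poly(\log m,1/\gamma)$. All of $1/\theta,B,\Lambda,\Gamma,b$ are moderate.

The \emph{mass} of a vertex set $X$ is $\mu(X):=\sum_{v\in X}c(\delta(v))$. Thus $\mu(V)=2c(H)$, and the edges inside $X$ cost at most $\mu(X)/2$. The members of $\cL$ that lie inside $X$ have total mass at most $h\mu(X)$.

\subsection{Regions and Escape Edges}

\begin{definition}
A \emph{region} is a set $R\in\cL$ with $|\delta(R)|\le B$. In particular, $V$ and all singletons are regions. Let $\cR$ be the family of regions with at least two vertices. The \emph{children} of $R\in\cR$ are the maximal regions properly contained in $R$; they partition $R$. Let $E_R$ be the set of edges between different children of $R$.
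\end{definition}

The sets $E_R$ partition $E$. For each $R\in\cR$ we carry out the following construction.

\begin{enumerate}
\item \textbf{Blocks.} Contract the children in $H[R]$ and take a spanning tree of the resulting connected graph. Walking around the tree gives a sequence of children in which consecutive entries are adjacent. Each child appears as often as its degree in the tree, so between $1$ and $B$ times. Cut the sequence into consecutive \emph{blocks} with lengths in $[\Lambda,2\Lambda)$. If it is shorter than $\Lambda$, it forms a single block. The mass of a subsequence is the sum of the masses of its entries. So the blocks have total mass at most $B\mu(R)$.

\item \textbf{Seeds and anchors.} Suppose that there are at least two blocks. Each contains $B/\theta$ disjoint runs of $B^2$ consecutive entries. Call the run of least mass the \emph{seed} of the block. The seeds have total mass at most $\theta\mu(R)$. In each seed choose a vertex that is an end of an edge of $E_R$, the \emph{anchor} of the block. If there is only one block, it has no seed, and its anchor is any end of an edge of $E_R$. One anchor is declared the \emph{root} $r_R$.

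\item \textbf{Escape edges.} Assign each child to one block in which it appears. For every $v\in R\setminus\{r_R\}$, create an artificial edge $vr_R$, called an \emph{escape edge of $R$}. It belongs to the block to which the child containing $v$ is assigned, and its cost is the mass of that block.
\end{enumerate}

We identify a block or seed with the union of its entries. This union induces a connected subgraph of $H$. The next lemma shows that escape edges can be exchanged for real ones at almost no loss, although $v$ may be very far from $r_R$.

\begin{lemma}[Removing Escape Edges]\label{lem:escape}
Given a set $I$ of escape edges, from any regions, one can compute an $\odd(I)$-join in $H$ of cost at most $c(I)+2\sigma\theta h\,c(H)$, in $\tilde O(Bm)$ work and $\tilde O(1)$ depth.
\end{lemma}

\begin{proof}
Consider a block of a region $R$ to which some edges $v_1r_R,\dots,v_kr_R$ of $I$ belong, where $k\ge1$. Let $a$ be its anchor. In a spanning tree of the block, take the join for the even set $\bigoplus_i(\{v_i\}\oplus\{a\})$. Its cost is at most the mass of the block, which is the cost of one of these escape edges. So these joins cost at most $c(I)$ over all blocks. What is still needed is a $Y$-join, where $Y=\bigoplus_{R\in\cR}Y_R$ and each $Y_R$ is an even set of anchors of $R$.

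Put $y_e:=1+\theta$ if both ends of $e$ lie in a common seed of some region, and $y_e:=\theta$ otherwise. The seeds of all regions have total mass at most $\theta h\mu(V)$. Hence $c^\top y\le\theta c(H)+\theta h\,c(H)\le2\theta h\,c(H)$.

We claim that $y(\delta(X))\ge1$ whenever $|X\cap Y|$ is odd. For such an $X$, some $|X\cap Y_R|$ is odd. As $Y_R$ is even, $R$ has anchors $a\in X$ and $a'\notin X$. Let $S$ and $S'$ be their seeds. If $X$ splits one of them, then $\delta(X)$ contains an edge with $y_e>1$, because seeds are connected. So assume that $S\subseteq X$ and $S'\cap X=\emptyset$.

A seed has $B^2$ entries, so it contains at least $B$ different children. Define a demand $g$ that is $+1$ at one vertex in each of $B$ children in $S$, is $-1$ at one vertex in each of $B$ children in $S'$, and is zero elsewhere. Let $Z\in\cL$.
\begin{itemize}
\item If $Z$ contains $R$ or is disjoint from $R$, then $g(Z)=0$.
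\item If $Z$ lies inside a child of $R$, then $|g(Z)|\le1\le|\delta(Z)|$, as $H$ is connected.
\item Otherwise $Z$ is a proper subset of $R$ that is not a region. Then $|g(Z)|\le B<|\delta(Z)|$.
\end{itemize}
By Theorem~\ref{thm:cong}, $B=g(X)\le\alpha|\delta(X)|$. Thus $y(\delta(X))\ge\theta B/\alpha\ge1$, which proves the claim.

Let $F$ be the tree that Theorem~\ref{thm:lsst} gives for $y$. For $f\in F$, let $X_f$ be one side of $F-f$. The $Y$-join in $F$ uses $f$ only if $|X_f\cap Y|$ is odd. By the claim, it costs at most
\[\sum_{f\in F}c_f\,y(\delta(X_f))=\sum_{uv\in E}y_{uv}\dist_F(u,v)\le\sigma\,c^\top y.\]
We return the symmetric difference of all the joins. The work bound holds because each vertex lies in at most $Bh$ blocks.
\end{proof}

\subsection{The Join Algorithm}

Every region of $\cR$ will be compressed. The result is not always handed to the next larger region. It skips ahead to the first one whose mass is in a higher range. This is what gives nested compressions disjoint ranges of prices.

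\begin{definition}
The \emph{level} of a region $R$ is $\ell(R):=\lfloor\log_\Gamma\mu(R)\rfloor$. For $Q\in\cR$, we write $Q\prec R$ if $R$ is the smallest region that contains $Q$ and has a larger level. If there is none, we write $Q\prec\top$. This makes $\cR\cup\{\top\}$ a tree with root $\top$ and height at most $h$. Let $\cD(R)$ be the set of proper descendants of $R$ in this tree. Put $E_\top:=\emptyset$, $\mu(\top):=\mu(V)$, and
\[O_R:=E_R\cup\bigcup_{Q\in\cD(R)}E_Q.\]
Let $\partial_R$ be the set of vertices that are incident both to $O_R$ and to $E\setminus O_R$.
\end{definition}

The set $O_R$ is the disjoint union of $E_R$ and the sets $O_Q$ with $Q\prec R$. Also $O_\top=E$ and $\partial_\top=\emptyset$.

\begin{claim}\label{clm:boundary}
Let $R\in\cR$. Then $|\partial_R|\le b$, and each child of $R$ contains at most $\Gamma h$ regions $Q$ with $Q\prec R$.
\end{claim}

\begin{proof}
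Call a child of $R$ \emph{heavy} if its level is $\ell(R)$, and \emph{light} otherwise. There are fewer than $\Gamma$ heavy children. Starting from a region inside a light child and following $\prec$, we stay inside that child until we reach $R$. Starting inside a heavy child, we skip $R$. So $O_R$ consists of the edges inside $R$ that are not inside a heavy child. A vertex of $\partial_R$ is therefore the inner end of an edge of $\delta(R)$, or of $\delta(C)$ for a heavy child $C$. This gives $|\partial_R|\le B\Gamma$.

If $Q\prec R$ and $Q$ lies in the child $C$, then $\ell(Q)=\ell(C)$, so $\mu(Q)>\mu(C)/\Gamma$. These regions $Q$ have total mass at most $h\mu(C)$.
\end{proof}

For $R\in\cR$ put $\bar L_R:=\theta\,\Gamma^{\ell(R)}/b$. Then
\begin{equation}\label{eq:scales}
\frac{\theta\mu(R)}{\Gamma}\le b\bar L_R\le\theta\mu(R),\qquad\text{and}\qquad\bar L_Q\le\frac{\bar L_R}{2^s}\quad\text{whenever }Q\prec R.
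\end{equation}

\paragraph{Join Algorithm.}
Let $J_0$ be the $T$-join in an arbitrary spanning tree of $H$. It serves only to distribute the set $T$ among the regions.

\begin{enumerate}
\item \textbf{Compress.} Process $\cR\cup\{\top\}$ from the leaves up. At $R$, let $P_R$ be the union of the graph formed by $E_R$ and the graphs $K_Q$ for $Q\prec R$, keeping parallel edges distinct. Put
\[T_R:=\odd(J_0\cap E_R)\oplus\bigoplus_{Q\prec R}U_Q.\]
If $R\ne\top$, add the escape edges of $R$ at the vertices of $P_R$, which makes it a rooted graph with root $r_R$, and compute
\[(L_R,U_R,K_R):=\textsc{Compress}(P_R,T_R,\partial_R,\bar L_R,s).\]

\item \textbf{Solve the top.} Compute an optimal $T_\top$-join $J_\top$ in $P_\top$ by Theorem~\ref{thm:ej}.

\item \textbf{Lift.} Process $\cR$ from the top down. For $Q\prec R$, let $M_Q:=J_R\cap E(K_Q)$. Use \textsc{Solve} with accuracy $\bar L_Q$ to compute a $(T_Q\oplus U_Q\oplus\odd(M_Q))$-join $J_Q$ in $P_Q$.

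\item \textbf{Remove escape edges.} Let $J$ be the set of edges of $H$, and $I$ the set of escape edges, that occur in the joins $J_R$. Return the symmetric difference of $J$ and the $\odd(I)$-join given by Lemma~\ref{lem:escape}.
\end{enumerate}

By induction, every vertex of $P_R$ and of $K_R$ is a vertex of $H$ incident to $O_R$. The call to \textsc{Compress} is legal: a vertex of $\partial_R$ is an end of an edge of $E_R$ or lies in $\partial_Q$ for some $Q\prec R$, so it belongs to $P_R$. The join in Step~2 exists because each $K_Q$ contains a $U_Q$-join.

\subsection{Bounding the Loss}

Fix an optimal $T$-join $J^*$ of $H$. For $R\in\cR\cup\{\top\}$ define
\[D_R:=\odd\bigl((J^*\oplus J_0)\cap O_R\bigr),\qquad a_R:=\tau_{P_R}(T_R\oplus D_R).\]
All degrees in $J^*\oplus J_0$ are even, so $D_R\subseteq\partial_R$. Thus $a_R$ is the optimum of $P_R$ under the boundary parities that $J^*$ induces. For $R\in\cR$ define also
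\[\kappa_R:=\tau_{P_R}(T_R\oplus U_R),\qquad\psi_R:=\min_{M\subseteq E(K_R)}\Bigl(c(M)+\bar L_R\,|U_R\oplus\odd(M)|\Bigr).\]
Here $\kappa_R$ is the cost that the compression at $R$ takes out of the instance. The quantity $\psi_R$ measures the cost that is left at prices up to $\bar L_R$. The following claim says that the next compression takes out most of it.

\begin{claim}\label{clm:psi}
For every $R\in\cR\cup\{\top\}$, the sum $\sum_{Q\prec R}(\psi_Q-b\bar L_Q)$ is at most $a_R$. If $R\ne\top$, it is also at most $\kappa_R+L_R|U_R|$.
\end{claim}

\begin{proof}
Let $Z=D_R$ for the first statement and $Z=U_R$ for the second. Let $F$ be an optimal $(T_R\oplus Z)$-join in $P_R$; it costs $a_R$ or $\kappa_R$, respectively. We bound $\psi_Q$ by taking $M=F\cap E(K_Q)$. The edges of $M$ are paid for by $F$. The vertices of $U_Q\oplus\odd(M)$ that lie in $\partial_Q$ contribute at most $b\bar L_Q$.

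Let $v$ be any other vertex of $U_Q\oplus\odd(M)$. All edges of $H$ at $v$ lie in $O_Q$. So $v$ is not an end of an edge of $E_R$, is not the root, is not in $D_R$, and belongs to no other $K_{Q'}$ with $Q'\prec R$. Consequently $v\in T_R$ if and only if $v\in U_Q$, and the only edge of $P_R$ at $v$ outside $K_Q$ is its escape edge, if there is one. Since $F$ has the right parity at $v$, one of the following holds.
\begin{itemize}
\item The escape edge of $v$ is in $F$. Its cost is at least the mass of the child of $R$ containing $Q$, so at least $\mu(Q)\ge\bar L_Q$.
\item $Z=U_R$ and $v\in U_R$. Here $L_R\ge\bar L_R/2^s\ge\bar L_Q$ by~\eqref{eq:scales}.
\end{itemize}
We charge the contribution $\bar L_Q$ of $v$ to its escape edge in the first case, and to its share of $L_R|U_R|$ in the second. Nothing is charged twice.
\end{proof}

\begin{lemma}[Total Loss]\label{lem:account}
For every $R\in\cR\cup\{\top\}$,
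\[a_R+\sum_{Q\in\cD(R)}\kappa_Q\le(1+\eps)\,c(J^*\cap O_R)+144\,\theta h\,\mu(R).\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $A$, and put
\[X:=\sum_{Q\in\cD(R)}L_Q|U_Q|,\qquad\xi:=\sum_{Q\in\cD(R)}b\bar L_Q\le\theta h\,\mu(R).\]
We bound $A$ in terms of $X$, and then $X$ in terms of $A$.

For every $Q\in\cR\cup\{\top\}$, the definitions give
\[T_Q\oplus D_Q=\odd(J^*\cap E_Q)\oplus\bigoplus_{Q'\prec Q}(U_{Q'}\oplus D_{Q'}).\]
So $J^*\cap E_Q$, together with an optimal $(U_{Q'}\oplus D_{Q'})$-join of each $K_{Q'}$, is a $(T_Q\oplus D_Q)$-join in $P_Q$. By (C2),
\[a_Q\le c(J^*\cap E_Q)+\sum_{Q'\prec Q}\bigl(a_{Q'}-\kappa_{Q'}+12L_{Q'}|U_{Q'}|+12b\bar L_{Q'}\bigr).\]
Sum this over $Q\in\cD(R)\cup\{R\}$. The terms $a_Q$ with $Q\ne R$ cancel, and we get
\begin{equation}\label{eq:A}
A\le c(J^*\cap O_R)+12X+12\xi.
\end{equation}

Next let $Q\in\cD(R)$, and let $M$ attain $\psi_Q$. Apply (C3) with $Z=U_Q\oplus\odd(M)$, and bound $\tau_{P_Q}(T_Q\oplus Z)$ by (C1). This gives
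\[L_Q|U_Q|\le\tfrac2s(\kappa_Q+\psi_Q)+2\bar L_Q.\]
Use the first bound of Claim~\ref{clm:psi} at $R$ and the second at every member of $\cD(R)$. Adding them shows that $\sum_{Q\in\cD(R)}\psi_Q\le A+X+\xi$. Hence
\[X\le\tfrac2s(2A+X+\xi)+2\xi.\]
As $s\ge4$, it follows that $X\le8A/s+5\xi$. Substituting this in~\eqref{eq:A} and using $96/s\le\eps/2$ gives
\[(1-\eps/2)A\le c(J^*\cap O_R)+72\xi.\]
The lemma follows because $(1-\eps/2)^{-1}\le1+\eps\le2$.
\end{proof}

The same lemma keeps the compressed graphs small at every level.

\begin{claim}\label{clm:size}
For every $R\in\cR$, we have $|U_R|\le b\Gamma^2/\theta$. In particular, $K_R$ has moderate size.
\end{claim}

\begin{proof}
We have $c(O_R)\le\mu(R)/2$ and $144\theta h\le1$. So Lemma~\ref{lem:account} gives $a_R\le2\mu(R)$. By (C3) with $Z=D_R$,
\[L_R|U_R|\le\tfrac2s\bigl(a_R+b\bar L_R\bigr)+2\bar L_R\le\mu(R).\]
Finally, $L_R\ge\bar L_R/\Gamma\ge\theta\mu(R)/(b\Gamma^2)$ by~\eqref{eq:scales}.
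\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:join}]
We check the output of the Join Algorithm and then its running time.

\paragraph{Correctness.}
The edges of the joins $J_R$, for $R\in\cR\cup\{\top\}$, are exactly those of $J$, of $I$, and of the sets $M_Q$. Take the symmetric difference of their prescribed sets of odd-degree vertices. The sets $\odd(M_Q)$ appear on both sides and cancel, leaving
\[\odd(J)\oplus\odd(I)=\bigoplus_{R\in\cR\cup\{\top\}}T_R\ \oplus\ \bigoplus_{Q\in\cR}U_Q=\odd(J_0)=T.\]
So the output is a $T$-join of $H$.

Since $D_\top=\emptyset$, we have $c(J_\top)=a_\top$. By (C1), $c(J_Q)\le\kappa_Q+c(M_Q)+\bar L_Q$ for every $Q\in\cR$. Adding these relations and cancelling the terms $c(M_Q)$, we obtain from Lemma~\ref{lem:account} that
\[c(J)+c(I)\le a_\top+\sum_{Q\in\cR}(\kappa_Q+\bar L_Q)\le(1+\eps)\tau_H(T)+145\,\theta h\,\mu(V).\]
Lemma~\ref{lem:escape} adds at most $2\sigma\theta h\,c(H)$. The total additive error is at most $(290+2\sigma)\theta h\,c(H)\le\gamma\,c(H)$.

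\paragraph{Running Time.}
Every vertex lies in at most $h$ regions. So the regions, blocks, escape edges and sets $\partial_R$ can be built with standard primitives in $\tilde O(Bm)$ work and $\tilde O(1)$ depth.

There are $O(m)$ regions. Each $K_Q$ has moderate size and is part of exactly one $P_R$. So the total size of the graphs $P_R$ is $m$ times a moderate factor. The graph $P_\top$ is made from the regions of level $\ell(V)$. Each of these has mass more than $\mu(V)/\Gamma$, so there are at most $\Gamma h$ of them. Thus $P_\top$ has moderate size, and Step~2 takes moderate time even sequentially.

Now fix $R\in\cR$. By Claims~\ref{clm:boundary} and~\ref{clm:size}, the non-root vertices of $P_R$ in any one child of $R$ have total degree at most some moderate number $\Delta$. Fewer than $2\Lambda$ children are assigned to a block, and the blocks have total mass at most $B\mu(R)$. Hence
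\[\Pi(P_R)\le2\Lambda\Delta B\,\mu(R).\]
Every call to \textsc{Solve} at $R$ has accuracy at least $\bar L_R/\Gamma\ge\theta\mu(R)/(b\Gamma^2)$. The ratio of load to accuracy is therefore moderate, and so is the number of calls. By Lemma~\ref{lem:solver}, processing $R$ takes moderate depth, and work $|E(P_R)|$ times a moderate factor. The tree defined by $\prec$ has height at most $h$, so Steps~1 and~3 consist of $O(h)$ parallel rounds.
\end{proof}

\section{Approximating Metric TSP}\label{sec:tsp}

We return to the graph $G$, which we may assume to be simple. The next lemma is the sampling step of~\cite{CQ18}, with a bound on the total cost in place of a bound on the number of edges.

\begin{lemma}[Light Subgraph]\label{lem:light}
Let $0<\eps<1/2$. In $\poly(1/\eps)\tilde O(m)$ work and $\poly(1/\eps)\tilde O(1)$ depth, one can compute with high probability a connected spanning subgraph $H$ of $G$ such that
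\[c(H)=O(\eps^{-2}\log n)\cdot\HK\qquad\text{and}\qquad\tau_H(T)\le\bigl(\tfrac12+O(\eps)\bigr)\HK\quad\text{for every even }T.\]
\end{lemma}

\begin{proof}
Let $x$ be given by Theorem~\ref{thm:kwy}. Lowering the entries larger than $2$ to $2$ keeps it feasible. Let $N:=\lceil C\eps^{-2}\log n\rceil$. Make $2N$ copies of each edge $e$, keep each independently with probability $x_e/2$, and let $z_e$ be the number kept. Then $\mathbb E[z]=Nx$. By Theorem~\ref{thm:karger}, with high probability $z(\delta(X))\ge2N(1-\eps)$ for all $\emptyset\subsetneq X\subsetneq V$. By Markov's inequality, $c^\top z\le(1+\eps)N\,c^\top x$ with probability at least $\eps/2$.

Draw $O(\eps^{-1}\log n)$ such vectors in parallel and keep the cheapest. With high probability it has both properties. Let $H$ be its support. Then $H$ is connected and spanning, and $c(H)\le c^\top z\le(1+\eps)^2N\cdot\HK$. Theorem~\ref{thm:ej}, applied in $H$ with $y=z/(2N(1-\eps))$, gives
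\[\tau_H(T)\le\frac{(1+\eps)^2}{2(1-\eps)}\HK.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tsp}]
Compute a minimum spanning tree $F$ of $G$. We recall why $c(F)\le\HK$. Let $k_t$ be the number of components formed by the edges of cost at most $t$, so that $c(F)=\int_0^\infty(k_t-1)\,dt$. If $k_t\ge2$, then every feasible solution of~\eqref{lp:hk} has total value at least $k_t$ on the edges of cost greater than $t$. Integrating over $t$ gives the bound.

Let $H$ be given by Lemma~\ref{lem:light}. Apply Theorem~\ref{thm:join} to $H$ with $T=\odd(F)$ and $\gamma=\eps^3/\log n$. The resulting join $J$ satisfies
\[c(J)\le(1+\eps)\bigl(\tfrac12+O(\eps)\bigr)\HK+\gamma\,c(H)=\bigl(\tfrac12+O(\eps)\bigr)\HK.\]
The union of $F$ and $J$, with common edges taken twice, is connected and has only even degrees. An Euler tour of it~\cite{AV84} is a tour of cost at most $(3/2+O(\eps))\HK$. Since $1/\gamma=\poly(\log n,1/\eps)$, the whole algorithm takes $2^{O(1/\eps)}\tilde O(m)$ work and $2^{O(1/\eps)}\tilde O(1)$ depth. Dividing $\eps$ by a constant completes the proof.
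\end{proof}

\appendix
\section{Missing Proof from Section~\ref{sec:framework}}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Put $p_r:=0$ and call $p_v$ the \emph{price} of $v$. For an edge set $J$, call the vertices of $\odd(J)\oplus T$ its \emph{defects}, and let the \emph{value} of $J$ be its cost plus the prices of its defects. Flipping the escape edge of every defect other than $r$ corrects all parities except possibly that of $r$, and then that one is correct as well. So every edge set yields a $T$-join that costs at most its value, and the minimum value is $\tau_P(T)$.

Replace every vertex $v$ by a path of $\deg_P(v)$ copies joined by edges of cost zero. Each copy receives one edge of $v$ and the price $p_v$, and one copy is put in $T$ if $v\in T$. Contracting the paths does not increase the value of an edge set. Conversely, every edge set of $P$ extends to one of the same value. So we may work in the new graph, which has maximum degree at most $3$ and total price $\Pi(P)$.

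We now build a matching instance. For every vertex $v$ create a node $(v,e)$ for each edge $e$ at $v$. Add one more node at $v$ if necessary, so that the number of nodes at $v$ is odd exactly when $v\in T$. Join every two nodes at $v$ by an edge of weight $2p_v$. For every edge $e=uv$, join $(u,e)$ and $(v,e)$ by a \emph{link} of weight $p_u+p_v-c_e$. Give each node the price of its vertex. The instance has $O(m)$ edges, and the total price of its nodes is some $\Pi'\le4\Pi(P)$.

Let $M$ be a matching of weight $w(M)$, and let $J$ be the set of edges whose links are in $M$. Then $\Pi'-w(M)$ equals $c(J)$ plus the prices of the unmatched nodes. Every defect of $J$ has an unmatched node, so the value of $J$ is at most $\Pi'-w(M)$. Conversely, the links of any edge set $J$ extend to a matching that leaves exactly one node unmatched at each defect and none elsewhere. Hence the maximum weight of a matching is $\Pi'-\tau_P(T)$, which is at most $4\Pi(P)$.

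Theorem~\ref{thm:mwm} with $\rho=\eta/(4\Pi(P)+2\eta)$ finds a matching whose weight is within $\eta$ of the maximum. The corresponding edge set has value at most $\tau_P(T)+\eta$.
\end{proof}

\end{document}
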